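# A Counting Proof of the Finite Dominating Set for the Centdian Network Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $p$-facility centdian problem, $p$ points of a network are chosen to minimize a convex combination of the largest and the total distance to the users. The network is finite, connected and undirected, its edges have positive lengths, and the users are unweighted vertices. Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) proved for $p=2$ that the vertices, the local centers and the canonical extreme points contain an optimal solution. We replace their case analysis of slopes by a count. A suitably chosen optimal solution, together with its radius, is the unique solution of a linear system in $p+1$ unknowns, and each equation belongs to one of the $p$ facilities. Hence every facility has an equation and some facility has two, and these two facts give the theorem. The proof is self-contained and is the same for every $p\ge 1$.

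**Keywords:** Location, Centdian, Networks, Finite dominating set.

## 1. Introduction

Facilities on a network are usually judged by one of two criteria. The median criterion measures efficiency by the total distance from the users to their nearest facilities. The center criterion measures equity by the largest of these distances. Halpern (1976) proposed to minimize a convex combination of the two, and its minimizers are called **centdians**.

A facility may stand anywhere on an edge, so exact methods begin by finding a finite set of points that contains an optimal solution. Such a set is called a finite dominating set. The vertices form one for median problems (Hakimi, 1964, 1965), and the vertices and local centers form one for the single facility centdian (Halpern, 1978). Hooker, Garfinkel and Chen (1991) stated that the latter set also serves for several facilities. Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) refuted this. Their main theorem repairs the set for $p=2$ by adding the canonical extreme points.

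The result is known in greater generality. Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1997) treat arbitrary $p$, Tamir, Pérez-Brito and Moreno-Pérez (1998) treat weighted trees, and Pérez-Brito and Moreno-Pérez (2000) treat a generalized centdian. Kalcsics, Nickel and Puerto (2003) and Tang, Cheng and Ng (2009) give dominating sets for classes of ordered median problems.

The original proof for $p=2$ has three cases, according to how the radii of the two facilities compare. It moves one or both facilities, computes slopes, and follows the users that change facility until the movement stops or enters another case. As we recall them, the other proofs for general networks also move facilities and compare slopes, while the proof for trees uses convexity. Our detailed comparison is with the proof for $p=2$ only; the account of the extensions rests on abstracts, secondary sources and recollection.

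We prove the theorem, with exactly the original dominating set, by counting equations. No slope of the objective is computed, no user is reassigned, and the radii of different facilities are never compared. The ingredients are classical. Fixing the allocation of the users goes back to Hakimi (1965), and reducing to linear distance functions is standard in this subject (see Hooker, Garfinkel and Chen, 1991). Replacing a maximum by an extra variable and counting the tight constraints at an extreme solution are textbook devices of linear programming. Our contribution is the observation that this count, with one rule for breaking ties, proves the whole theorem. We do not know of an earlier proof along these lines.

Section 2 states the problem and defines the candidate points. Section 3 shows the count on an example. Section 4 contains the theorem and its complete proof. Section 5 derives the consequence for the search algorithm, and section 6 concludes.

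## 2. Formulation of the problem.

Let $N=(V,E)$ be a connected undirected network with $n$ vertices and $m\ge1$ edges. Each edge is a segment of positive length, and $P(N)$ is the set of all points of the edges. A point that is not a vertex is called interior. The shortest path distance $d$ makes $P(N)$ a compact metric space.

The **position** of a point $x$ on an edge $[i,j]$ of length $l$ is the length $t\in[0,l]$ of the portion between $i$ and $x$. For every vertex $u$,

$$d(x,u)=\min\{\,t+d(i,u),\ \ l-t+d(j,u)\,\}. \tag{1}$$

The two terms are the lengths of the **routes** from $x$ to $u$ through $i$ and through $j$. A route is shortest if it attains the minimum. Both routes may be shortest.

The users form a nonempty set $U\subseteq V$. A solution is a vector $X=(x_1,\dots,x_p)$ of points of $P(N)$, not necessarily distinct, and $d(X,u)=\min_k d(x_k,u)$. The **radius** of $X$ is $\max_{u\in U}d(X,u)$. For $0\le\lambda\le1$, the $p$-$\lambda$-centdian problem is to minimize

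$$f_\lambda(X)=\lambda\max_{u\in U}d(X,u)+(1-\lambda)\sum_{u\in U}d(X,u).$$

By continuity and compactness the minimum is attained. We denote it by $f^*$.

The candidate points are those of Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998).

- An interior point $x$ of $[i,j]$ is a **local center** with range $r$, written $x\in LC(r)$, if there are two users at distance $r$ from $x$, one whose only shortest route is through $i$ and one whose only shortest route is through $j$.
- An interior point $x$ is an **extreme point** with range $r$, written $x\in EP(r)$, if some user is at distance $r$ from $x$.

The word "only" expresses the strict inequalities in their definition of a local center. The canonical distances are

$$R=\{r: LC(r)\neq\emptyset\}\cup\{d(v,u): v\in V,\ u\in U\}.$$

The local centers, the canonical extreme points and the full candidate set are

$$LC=\bigcup_{r\in R}LC(r),\qquad EP=\bigcup_{r\in R}EP(r),\qquad D=V\cup LC\cup EP.$$

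By (1), an edge and an ordered pair of users determine at most one local center and its range, and $|EP(r)|\le 2mn$ for each $r$. Thus $R$ and $D$ are finite. They depend on neither $p$ nor $\lambda$.

## 3. The example.

This section is only an illustration, based on the counterexample of Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998). Take a tree with six users and edges $[v_1,v_2]$, $[v_2,v_3]$, $[v_2,v_4]$, $[v_5,v_6]$ of lengths $6,2,2,10$. We join the two groups by an edge $[v_4,v_5]$ of length $100$. Let $p=2$ and $\lambda=0.8$.

Put the facilities at position $s_1$ on $[v_1,v_2]$ and position $s_2$ on $[v_5,v_6]$. The radius is at most $\rho$ exactly when

$$s_1\le\rho,\qquad 6-s_1\le\rho,\qquad 8-s_1\le\rho,\qquad s_2\le\rho,\qquad 10-s_2\le\rho.$$

The best positions on these edges minimize, under these constraints,

$$0.8\rho+0.2(32-2s_1)=6.4+0.4\rho+0.4(\rho-s_1).$$

The last two constraints force $\rho\ge5$. So the minimum is $8.4$, attained only at $s_1=s_2=\rho=5$. The three unknowns are determined by three equations:

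$$s_1=\rho,\qquad s_2=\rho,\qquad 10-s_2=\rho.$$

The second facility has two equations, so it is a local center and fixes the radius. The first has one, so it is an extreme point with that range. We now show that this count is always available.

## 4. The finite dominating set.

**Theorem 1.** *Let $N$ and $U$ be as in section 2, let $p\ge1$ and let $0\le\lambda\le1$. The $p$-$\lambda$-centdian problem has an optimal solution $X=(x_1,\dots,x_p)$, with radius $r$, such that:*

1) *every $x_k$ belongs to $V\cup EP(r)$, and*
2) *some $x_k$ belongs to $LC(r)$ or is a vertex at distance $r$ from a user.*

*Consequently $D=V\cup LC\cup EP$ is a finite dominating set for the problem.*

**Proof.** *The solution.* Fix edges $[i_k,j_k]$ of lengths $l_k$, $k=1,\dots,p$, that contain the respective facilities of some optimal solution. An edge may be repeated. Let $X(s)$ be the solution with positions $s=(s_1,\dots,s_p)$ on these edges. The vectors $s$ for which $X(s)$ is optimal form a nonempty compact set. Choose one, $t$, of largest Euclidean norm. Let $X=X(t)$ and let $r$ be its radius.

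*The routes.* Assign each user $u$ to a nearest facility $x_k$ and choose a shortest route from $x_k$ to $u$. As a function of the positions, the length of this route is

$$c_u(s)=s_k+d(i_k,u)\qquad\text{or}\qquad c_u(s)=l_k-s_k+d(j_k,u).$$

Break ties between routes by the following rule.

> (T) If $x_k$ is interior and not in $LC(r)$, all its assigned users at distance $r$ are routed through the same end of its edge.

The rule can be obeyed: if neither end served all these users, two of them would have their only shortest routes through opposite ends, which means $x_k\in LC(r)$.

*The linear system.* In the $p+1$ unknowns $(s,\rho)$ consider the constraints

$$0\le s_k\le l_k\quad(k=1,\dots,p),\qquad c_u(s)\le\rho\quad(u\in U). \tag{2}$$

By (1), $d(X(s),u)\le c_u(s)$, with equality at $s=t$. So every $(s,\rho)$ satisfying (2) has

$$f^*\ \le\ f_\lambda(X(s))\ \le\ F(s,\rho):=\lambda\rho+(1-\lambda)\sum_{u\in U}c_u(s), \tag{3}$$

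and $(t,r)$ satisfies (2) with $F(t,r)=f^*$. Let $S$ be the system of equations given by the constraints that hold with equality at $(t,r)$.

We claim that $(t,r)$ is the only solution of $S$. Suppose $(t+h,r+\eta)$ is another. Then $h\ne0$, because $S$ contains the equation $c_u(s)=\rho$ of a farthest user. For small $\varepsilon>0$, both points $(t,r)\pm\varepsilon(h,\eta)$ satisfy (2), since they solve $S$ and the other constraints are strict at $(t,r)$. As $F$ is affine, its values at these two points have average $f^*$. By (3), both values equal $f^*$ and both solutions $X(t\pm\varepsilon h)$ are optimal. But one of the vectors $t\pm\varepsilon h$ has larger norm than $t$. This contradiction proves the claim.

*The count.* Each equation of $S$ contains exactly one of the unknowns $s_k$, and we say that it belongs to $x_k$. Since it holds at $(t,r)$, it can be written in one of three forms.

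| Equation | Origin |
|---|---|
| $s_k-t_k=0$ | $x_k$ is a vertex |
| $s_k-t_k=\rho-r$ | a user of $x_k$ at distance $r$ is routed through $i_k$ |
| $s_k-t_k=r-\rho$ | a user of $x_k$ at distance $r$ is routed through $j_k$ |

Every $x_k$ has an equation, since otherwise $s_k$ would be free in $S$. So $x_k$ is a vertex or is at distance $r$ from a user. This is 1).

A linear system with a unique solution in $p+1$ unknowns has at least $p+1$ different equations. So some $x_k$ has two of the three forms. If the first form is one of them, $x_k$ is a vertex at distance $r$ from a user. If $x_k$ has only the last two, it is interior, and (T) gives $x_k\in LC(r)$. This is 2).

Finally, 2) gives $r\in R$, and then 1) puts every $x_k$ in $D$. $\diamond$

For $p=2$, the last assertion of the theorem is Theorem 1 of Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998).

## 5. The algorithm.

The algorithm 2CDN of that paper examines only some of the pairs of points of $D$, so it needs more than the dominating set. Statements 1) and 2) supply what it needs, and we recover the bound obtained by its authors.

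**Proposition 1.** *For $N$ and $U$ as in section 2 and $0\le\lambda\le1$, the 2-$\lambda$-centdian problem can be solved with $O(m^2n^4)$ arithmetic operations and comparisons.*

**Proof.** Compute the distances between vertices in $O(m+n^3)$ operations. List the $O(mn^2)$ pairs $(x_1,r)$ in which $x_1\in LC(r)$ or $x_1$ is a vertex at distance $r$ from a user. For each of them, try the $O(mn)$ points $x_2\in V\cup EP(r)$. By Theorem 1, one of the solutions $(x_1,x_2)$ so obtained is optimal. By (1), each is evaluated in $O(n)$ operations. $\diamond$

Proposition 2 of that paper states properties 1) and 2) for every optimal solution. It should be read as an existence statement. Indeed, take $\lambda=1$ in the tree of section 3. The users $v_1,v_5,v_6$ are at mutual distances at least $10$, so no pair of facilities has radius below $5$. The positions $s_1=4$, $s_2=5$ give radius $5$ and are therefore optimal, yet the first facility is not in $V\cup EP(5)$. The correctness of algorithm 2CDN is unaffected.

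## 6. Conclusions.

Once the routes are fixed, the facilities interact through a single unknown, the radius. There are then $p+1$ unknowns and only $p$ facilities to supply the equations that determine them. This explains the form of the dominating set. A facility with two equations is a vertex or a local center, and it makes the radius canonical. The other facilities need only one equation each, which is why the extreme points appear when $p\ge2$.
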